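\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{xcolor,booktabs}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.9,.9,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
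\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{On nonexpansive mappings whose generalized\\
fixed point set has co-dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Dao and Moursi proved that the difference of two orbits of an
averaged mapping converges when the generalized fixed point set has
co-dimension at most one. We extend their theorem to co-dimension two and to
all nonexpansive mappings. Apart from the powers of a fixed isometry, the only
obstruction to convergence is a rotation whose total angle after $N$ steps is
at most $(\pi+o(1))\log N/\log\log N$. The rate and the constant $\pi$ are
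optimal, while in co-dimension three the elementary bound $o(\sqrt N)$ for
averaged mappings cannot be improved. We also treat mappings of the line and
the plane that have no generalized fixed points.
\end{abstract}

\section{Introduction}

Our setting is the following:
\begin{empheq}[box=\mybluebox]{equation}
X \text{~~is a finite-dimensional real Hilbert space,}
\end{empheq}
and $T\colon X\to X$ is nonexpansive. Let $v$ be the element of least norm in
$\cran(\Id-T)$, and let $C:=\Fix(v+T)$ be the \emph{generalized fixed point
set}. Bauschke, Dao and Moursi \cite{BDM} asked when the differences
$a_n:=T^nx-T^ny$ converge. Their main result in this direction,
\cite[Theorem~3.11]{BDM}, states that they do if $T$ is averaged,
$C\neq\varnothing$ and $\codim C\leq1$. It rests on a convergence theorem for
Fej\'er monotone sequences \cite[Theorem~2.8]{BDM} that breaks down in
co-dimension two \cite[Example~2.10]{BDM}.

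Later work on Fej\'er monotone sequences describes the directions from which a
limit is approached \cite{BKW} and the component parallel to $C$
\cite{AB1,AB2}; for the direction of $T^nx$ itself, see \cite{BDoM,Ryu}. We
know of no published result that limits the motion of an orbit \emph{around}
$C$ when $\codim C\geq2$, other than the elementary estimate \eqref{e:sqrt}
below.

\emph{Our aim is to extend the theorem of Bauschke, Dao and Moursi, in an
optimal form, to co-dimension two and to mappings that need not be averaged.}

The extension is Theorem~\ref{t:main}. To summarize what it gives for averaged
mappings, we use the \emph{truncated variation} (see \cite{Loch}): for
$\ve>0$, set
\begin{equation}
\label{e:V}
V_\ve(N):=\max_{0\leq j_0<\dots<j_q\leq N}\;
\sum_{l=1}^q\max\big\{\norm{a_{j_l}-a_{j_{l-1}}}-\ve,\,0\big\}.
\end{equation}
The sequence $(a_n)_\nnn$ converges exactly when every $V_\ve$ is bounded. For
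averaged $T$ with $C\neq\varnothing$, we obtain the following picture.
\begin{center}
\begin{tabular}{llll}
\toprule
$\codim C$ & bound on $V_\ve(N)$ & proof & optimality\\
\midrule
$\leq1$ & $O(1)$ & \cite[Theorem~3.11]{BDM} & \\[1mm]
$2$ & $(\pi\norm{x-y}+o(1))\dfrac{\log N}{\log\log N}$
 & Corollary~\ref{c:V} & Remark~\ref{r:pi}\\[3mm]
$\geq3$ & $o(\sqrt N)$ & \eqref{e:sqrt} & Example~\ref{ex:three}\\
\bottomrule
\end{tabular}
\end{center}

Section~2 collects what we need about sequences. The main theorem is proved in
Section~3 and shown to be sharp in Section~4. Section~5 concerns the case when
$C$ may be empty, and Section~6 lists some remaining questions.

For unexplained notation, see \cite{BC}. The words ``increasing'' and
``decreasing'' are meant in the wide sense, and $\CC$ is identified with the
Euclidean plane.

\section{Fej\'er monotonicity and sparse sequences}

Recall that $(x_n)_\nnn$ is \emph{Fej\'er monotone} with respect to a set $E$
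if $(\norm{x_n-c})_\nnn$ is decreasing for each $c\in E$.

\begin{fact}
\label{f:fejer}
Let $(x_n)_\nnn$ be Fej\'er monotone with respect to a closed convex subset
$E$ of $X$, let $c\in E$, and set $Y:=\spa(E-E)$. Then $(P_Yx_n)_\nnn$ and
$(\norm{P_{Y^\perp}(x_n-c)})_\nnn$ converge.
\end{fact}
\begin{proof}
The sequence is bounded, and any two of its cluster points differ by an element
of $Y^\perp$ \cite[Lemma~2.2]{BDM}. This gives the first claim. The second
follows by Pythagoras.
\end{proof}

Fej\'er monotonicity with respect to a ray makes one coordinate monotone
\cite[Proposition~2.4]{BDM}. If the ray is allowed to grow with $n$, then we
also obtain a rate.

\begin{lemma}
\label{l:ray}
Let $(x_n)_\nnn$ be a sequence in $X$, and let $c$ and $u$ in $X$ satisfy
\begin{equation}
\label{e:ray}
(\forall\nnn)(\forall t\in\left]-\infty,n\right])\quad
\norm{x_{n+1}-c-tu}\leq\norm{x_n-c-tu}.
\end{equation}
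Then the numbers $\delta_n:=\scal{x_n-x_{n+1}}{u}$ are nonnegative and
$\sum_n n\delta_n<+\infty$.
\end{lemma}
\begin{proof}
Squaring \eqref{e:ray} gives
$2t\delta_n\leq\norm{x_n-c}^2-\norm{x_{n+1}-c}^2$. For the first claim, let
$t\to-\infty$. For the second, take $t=n$ and sum over $n$.
\end{proof}

Let us call a strictly increasing sequence $(n_k)_{k\geq1}$ of positive
integers \emph{sparse} if
\begin{empheq}[box=\mybluebox]{equation}
\sum_{k\geq1}\frac{n_k}{n_{k+1}}<+\infty.
\end{empheq}
Its counting function is $K(N):=\#\{k\geq1\mid n_k\leq N\}$.

\begin{lemma}
\label{l:sparse}
The following hold:
\begin{enumerate}
\item\label{l:sparse1}
Every sparse sequence satisfies $K(N)\leq(1+o(1))\log N/\log\log N$.
\item\label{l:sparse2}
Suppose that $\delta_n\geq0$ and $\sum_nn\delta_n<+\infty$, and set
$h_n:=\sum_{j\geq n}\delta_j$. Then $nh_n\to0$, and there is a sparse sequence
such that $n_{k+1}h_{n_k}\to0$.
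\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:sparse1}: Set $S:=\sum_kn_k/n_{k+1}$. The arithmetic--geometric mean
inequality gives $n_1/n_{k+1}\leq(S/k)^k$. Taking $k+1=K(N)$, we get
$\log N\geq(1+o(1))K(N)\log K(N)$. Now apply the function $t\mapsto t/\log t$,
which increases for large $t$.

\ref{l:sparse2}: First, $nh_n\leq\sum_{j\geq n}j\delta_j\to0$. Next, choose
positive numbers $\lambda_j\uparrow+\infty$ with
$\sum_jj\lambda_j\delta_j<+\infty$, and set
$H_n:=2^{-n}+\sum_{j\geq n}\lambda_j\delta_j$. Then $(H_n)_\nnn$ is positive,
decreasing and summable, $nH_n\to0$, and $H_n\geq\lambda_nh_n$. Pick $n_1\geq1$
such that $nH_n\leq1/2$ for $n\geq n_1$, and define
$n_{k+1}:=\lceil1/H_{n_k}\rceil\geq2n_k$. For $k\geq2$,
\begin{equation}
\frac{n_k}{n_{k+1}}\leq n_kH_{n_k}\leq2(n_k-n_{k-1})H_{n_k}
\leq2\sum_{n_{k-1}<j\leq n_k}H_j,
\end{equation}
so $(n_k)_{k\geq1}$ is sparse. Finally,
$n_{k+1}h_{n_k}\leq1/\lambda_{n_k}+h_{n_k}\to0$.
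\end{proof}

The next result is the source of the constant $\pi$. It concerns a sequence on
the unit circle whose chords can hardly grow under a shift of time. Conditions
of this type, without a restriction on the lag $\ell$, define the almost
nonexpansive sequences of Djafari Rouhani \cite{Rou}. We write
$\chi(t):=|e^{\ii t}-1|=2|\sin(t/2)|$.

\begin{proposition}[at most half a turn, in one direction]
\label{p:half}
Let $(\theta_n)_\nnn$ be a real sequence with $\theta_{n+1}-\theta_n\to0$, and
let $(n_k)_{k\geq1}$ be a strictly increasing sequence in $\NN$. Suppose that
there are numbers $\xi_k\to0$ such that
\begin{equation}
\label{e:H}
\chi(\theta_{q+\ell}-\theta_q)\leq\chi(\theta_{p+\ell}-\theta_p)+\xi_k
\quad\text{whenever $n_k\leq p\leq q$ and $0\leq\ell\leq n_{k+1}$.}
\end{equation}
Then there is a real sequence $(\hat\theta_n)_\nnn$ that is monotone on each
block $\{n_k,\dots,n_{k+1}\}$ and satisfies $\hat\theta_n-\theta_n\to0$ and
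$\limsup_k|\hat\theta_{n_{k+1}}-\hat\theta_{n_k}|\leq\pi$.
\end{proposition}
\begin{proof}
Let $\eta\in\left]0,1\right[$. Take $k$ so large that
$|\theta_{j+1}-\theta_j|\leq\eta/8$ for all $j\geq n_k$ and
\begin{equation}
\label{e:xi}
\xi_k<\min\big\{\chi(\pi-\eta/4)-\chi(\pi+3\eta/4),\;
\chi(\eta/2)-\chi(\eta/4)\big\};
\end{equation}
note that the right-hand side is positive. We claim that if
$n_k\leq m\leq j\leq n\leq n_{k+1}$, then
\begin{subequations}
\begin{gather}
|\theta_n-\theta_m|\leq\pi+\eta,\label{e:A}\\
\min\{\theta_m,\theta_n\}-\eta\leq\theta_j\leq\max\{\theta_m,\theta_n\}+\eta.
\label{e:B}
\end{gather}
\end{subequations}

Suppose that \eqref{e:A} fails. Set $\ell:=n-m$ and
$\phi_s:=|\theta_{s+\ell}-\theta_s|$ for $s\geq m$. Then $\phi_m>\pi+\eta$,
$|\phi_{s+1}-\phi_s|\leq\eta/4$, and $\phi_s\to0$. Let $p$ and $q$ be the first
indices with $\phi_p\leq\pi+\eta$ and $\phi_q\leq\pi$, respectively. Then
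$p\leq q$, $\phi_p\in[\pi+3\eta/4,\pi+\eta]$ and $\phi_q\in[\pi-\eta/4,\pi]$.
By \eqref{e:xi}, $\chi(\phi_q)-\chi(\phi_p)>\xi_k$, contrary to \eqref{e:H}.

Suppose that \eqref{e:B} fails. After a change of sign, we may assume that
$\theta_j>\max\{\theta_m,\theta_n\}+\eta$. Set $\mu:=\theta_j-\eta/2$. Let $p$
be the last index in $[m,j]$ with $\theta_p\leq\mu$, and let $q$ be the last
index in $[j,n]$ with $\theta_q\geq\mu$. Then $p<j\leq q<n$. The numbers
$\psi_s:=\theta_{p+s}-\theta_{q+s}$ satisfy $|\psi_0|\leq\eta/4$ and
$|\psi_{s+1}-\psi_s|\leq\eta/4$. For $s=\min\{j-p,n-q\}$ we have
$\theta_{p+s}>\mu>\theta_{q+s}$, and one of these two terms is at distance at
least $\eta/2$ from $\mu$; thus $\psi_s\geq\eta/2$. The first $s$ with
$\psi_s\geq\eta/2$ also satisfies $\psi_s\leq3\eta/4$, so
$\chi(\psi_s)-\chi(\psi_0)>\xi_k$ by \eqref{e:xi}. This contradicts
\eqref{e:H} for the indices $p\leq p+s$ and the lag $q-p$. The claim is proved.

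Set $\hat\theta_j:=\theta_j$ for $j<n_1$. On each block with
$\theta_{n_k}\leq\theta_{n_{k+1}}$, set
\begin{equation}
\hat\theta_j:=\min\Big\{\theta_{n_{k+1}},\;\max_{n_k\leq l\leq j}\theta_l\Big\},
\end{equation}
and on the remaining blocks interchange $\min$ and $\max$. This sequence does
not depend on $\eta$, it is monotone on each block, and it agrees with
$(\theta_n)_\nnn$ at each $n_k$. Let $k$ be large as above, and assume by
symmetry that $\theta_{n_k}\leq\theta_{n_{k+1}}$. If
$n_k\leq l\leq j\leq n_{k+1}$, then \eqref{e:B} gives
$\theta_l\leq\theta_{n_{k+1}}+\eta$ and hence
$\theta_j\geq\min\{\theta_l,\theta_{n_{k+1}}\}-\eta\geq\theta_l-2\eta$.
Therefore $\theta_j-\eta\leq\hat\theta_j\leq\theta_j+2\eta$. Since $\eta$ was
arbitrary, this and \eqref{e:A} complete the proof.
\end{proof}

\section{Asymptotic behaviour in co-dimension two}

We return to the nonexpansive mapping $T$, with
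\begin{empheq}[box=\mybluebox]{equation}
v:=P_{\cran(\Id-T)}0\quad\text{and}\quad C:=\Fix(v+T).
\end{empheq}

\begin{fact}[Pazy]
\label{f:pazy}
{\rm (See \cite{Pazy}.)}
The set $\cran(\Id-T)$ is convex, and $T^nx/n\to-v$ for every $x\in X$.
\end{fact}

\begin{fact}
\label{f:C}
{\rm (See \cite{BM} or \cite[Fact~3.4]{BDM}.)}
Let $c\in C$ and $x\in X$. Then $c-\RR_+v\subseteq C$, $T^nc=c-nv$ for all
$\nnn$, and $(T^nx+nv)_\nnn$ is Fej\'er monotone with respect to the closed
convex set $C$.
\end{fact}

The mapping $T$ is \emph{averaged} if, for some $\kappa>0$ and all $x,y$ in
$X$,
\begin{equation}
\norm{Tx-Ty}^2+\kappa\norm{(\Id-T)x-(\Id-T)y}^2\leq\norm{x-y}^2;
\end{equation}
the case $\kappa=1$ is that of \emph{firmly nonexpansive} mappings. If $T$ is
averaged and $a_n=T^nx-T^ny$, then telescoping and Cauchy--Schwarz give
\begin{equation}
\label{e:sqrt}
\sum_{\nnn}\norm{a_{n+1}-a_n}^2<+\infty
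\quad\text{and}\quad
V_\ve(N)\leq\sum_{n<N}\norm{a_{n+1}-a_n}=o(\sqrt N).
\end{equation}

For the rest of this section, we suppose that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:standing}
c\in C,\quad Y:=\spa(C-C),\quad Z:=Y^\perp,\quad\codim C:=\dim Z\leq2.
\end{empheq}
If $\dim Z=2$, we orient $Z$ and let $R(\theta)$ be the linear isometry of $X$
that fixes $Y$ pointwise and rotates $Z$ through the angle $\theta$. If
$\dim Z\leq1$, we set $R(\theta):=\Id$.

\begin{lemma}
\label{l:rigid}
There exist a linear isometry $U$ of $X$ that fixes $Y$ pointwise, a real
sequence $(\theta_n)_\nnn$ with $\theta_{n+1}-\theta_n\to0$, and mappings
$\Psi\colon X\to Y$ and $\Phi\colon X\to Z$ such that
\begin{equation}
\label{e:rigid}
(\forall x\in X)\quad T^nx+nv=c+\Psi(x)+R(\theta_n)U^n\Phi(x)+o(1).
\end{equation}
If $T$ is averaged, then we may take $U=\Id$.
\end{lemma}
\begin{proof}
By Facts~\ref{f:fejer} and~\ref{f:C}, $\Psi(x):=\lim_nP_Y(T^nx+nv-c)$ exists.
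Set $z_n(x):=P_Z(T^nx+nv-c)=P_Z(T^nx-T^nc)$. Since $v=c-(c-v)\in Y$, we have
$z_{n+1}(x)=z_n(Tx)$. If $T$ is averaged, then $z_{n+1}(x)-z_n(x)\to0$ by
\eqref{e:sqrt}. The norms $\norm{z_n(x)}$ converge by Fact~\ref{f:fejer}, and
so does
\[
\norm{z_n(x)-z_n(y)}^2=\norm{T^nx-T^ny}^2-\norm{P_Y(T^nx-T^ny)}^2.
\]
Hence $G(x,y):=\lim_n\scal{z_n(x)}{z_n(y)}$ exists for all $x,y$. It remains to
arrange that $z_n(x)-R(\theta_n)U^n\Phi(x)\to0$, and we may work inside $Z$. If
$G$ vanishes identically, take $\Phi=0$, $U=\Id$ and $\theta_n=0$. Otherwise
fix $x'$ with $G(x',x')>0$.

\emph{Case 1:} $G(x,x)G(x',x')=G(x,x')^2$ for every $x$.
Then $z_n(x)-\lambda(x)z_n(x')\to0$, where $\lambda(x):=G(x,x')/G(x',x')$. With
$s:=\lambda(Tx')$, this gives $z_{n+1}(x')-sz_n(x')\to0$. Thus $s=\pm1$, and
$s=1$ if $T$ is averaged. The sequence $(s^nz_n(x'))_\nnn$ has increments
tending to $0$ and norms tending to a positive limit. It therefore has the form
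$R(\theta_n)\zeta+o(1)$ with $\zeta\in Z$ and $\theta_{n+1}-\theta_n\to0$. Take
$U|_Z:=s\Id$ and $\Phi(x):=\lambda(x)\zeta$.

\emph{Case 2:} $G(x'',x'')G(x',x')>G(x'',x')^2$ for some $x''$.
Then $\dim Z=2$, and we identify $Z$ with $\RR^2$. Let $A_n$ be the matrix with
columns $z_n(x')$ and $z_n(x'')$, and write $A_n=Q_nB_n$, where $Q_n$ is
orthogonal and $B_n=(A_n^*A_n)^{1/2}$. The matrices $B_n$ converge to an
invertible matrix. For large $n$ we have $Q_n^*z_n(x)=B_n^{-1}A_n^*z_n(x)$, so
$\Phi(x):=\lim_nQ_n^*z_n(x)$ exists for every $x$. Taking $x=Tx'$ and $x=Tx''$
shows that $Q_n^*A_{n+1}$ converges. Hence
$Q_n^*Q_{n+1}=Q_n^*A_{n+1}B_{n+1}^{-1}$ converges to an orthogonal matrix $U$.
If $T$ is averaged, then $A_{n+1}-A_n\to0$ and so $U=\Id$.

The orthogonal matrices $S_n:=Q_nU^{-n}$ satisfy $z_n(x)-S_nU^n\Phi(x)\to0$ and
$\norm{S_{n+1}-S_n}=\norm{Q_{n+1}-Q_nU}\to0$. Thus $\det S_n$ is eventually
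constant. If the constant is $-1$, replace $(S_n,U,\Phi)$ by
$(S_nF,FUF,F\Phi)$, where $F$ is a fixed reflection. Now $S_n=R(\theta_n)|_Z$
for large $n$, and the angles can be chosen so that
$\theta_{n+1}-\theta_n\to0$.
\end{proof}

So far the angles are subject only to $\theta_{n+1}-\theta_n\to0$. To restrict
them, we compare an orbit with its own shifts.

\begin{lemma}
\label{l:shift}
Let $x\in X$, and set $x_n:=T^nx+nv$, $\delta_n:=\scal{x_n-x_{n+1}}{v}$ and
$h_n:=\sum_{j\geq n}\delta_j$. Then the following hold:
\begin{enumerate}
\item\label{l:shift1}
$\delta_n\geq0$ and $\sum_nn\delta_n<+\infty$.
\item\label{l:shift2}
If $p\leq q$ and $\ell\in\NN$, then
$\norm{x_{q+\ell}-x_q}\leq\norm{x_{p+\ell}-x_p}+\sqrt{2\ell h_p}$.
\item\label{l:shift3}
Suppose that $\dim Z=2$ and $\Phi(x)\neq0$, and let $(n_k)_{k\geq1}$ be
strictly increasing with $n_{k+1}h_{n_k}\to0$. Then the angles from
Lemma~\ref{l:rigid} satisfy \eqref{e:H} for some $\xi_k\to0$.
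\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:shift1}: Let $t\leq n$. By Fact~\ref{f:C}, $c':=c-(n-t)v$ lies in $C$,
so $Tc'=c'-v$. The inequality $\norm{T^{n+1}x-Tc'}\leq\norm{T^nx-c'}$ is
precisely \eqref{e:ray} with $u=v$. Apply Lemma~\ref{l:ray}.

\ref{l:shift2}: The quantity
\begin{equation}
\norm{T^px-T^{p+\ell}x}^2
=\norm{x_p-x_{p+\ell}}^2+2\ell(h_p-h_{p+\ell})+\ell^2\norm v^2
\end{equation}
is decreasing in $p$, and $0\leq h_p-h_{p+\ell}\leq h_p$ by \ref{l:shift1}.
Hence $\norm{x_{q+\ell}-x_q}^2\leq\norm{x_{p+\ell}-x_p}^2+2\ell h_p$.

\ref{l:shift3}: Set $r:=\norm{\Phi(x)}$ and let $\tau>0$. The powers of $U$
form a totally bounded set, so there is $M\in\NN$ such that each $U^\ell$ is
within $\tau$ of some $U^j$ with $0\leq j\leq\min\{M,\ell\}$. Setting
$\ell':=\ell-j$, we have $0\leq\ell'\leq\ell\leq\ell'+M$ and
$\norm{U^{\ell'}-\Id}\leq\tau$. Since $\theta_{n+1}-\theta_n\to0$,
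\eqref{e:rigid} gives
\[
x_{p+\ell'}-x_p=R(\theta_{p+\ell})U^{p+\ell'}\Phi(x)-R(\theta_p)U^p\Phi(x)+o(1)
\]
as $p\to\infty$, uniformly in $\ell$. Replacing $U^{p+\ell'}$ by $U^p$ changes
the right-hand side by at most $r\tau$. Consequently, for all large $p$ and all
$\ell$,
\begin{equation}
\big|\,\norm{x_{p+\ell'}-x_p}-r\chi(\theta_{p+\ell}-\theta_p)\big|\leq2r\tau.
\end{equation}
Let $k$ be large, $n_k\leq p\leq q$ and $\ell\leq n_{k+1}$. Using
\ref{l:shift2} with the lag $\ell'$, we obtain
\[
\chi(\theta_{q+\ell}-\theta_q)-\chi(\theta_{p+\ell}-\theta_p)
\leq4\tau+r^{-1}\sqrt{2n_{k+1}h_{n_k}}.
\]
The supremum $\xi_k\geq0$ of the left-hand side over these $p,q,\ell$ thus
satisfies $\limsup_k\xi_k\leq4\tau$, and $\tau$ was arbitrary.
\end{proof}

We can now prove our main result.

\begin{theorem}[co-dimension at most two]
\label{t:main}
Suppose that $T$ is nonexpansive, that $\Fix(v+T)\neq\varnothing$, and that
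$\codim\Fix(v+T)\leq2$. Then there exist a linear isometry $U$ of $X$ that
fixes $Y$ pointwise, a real sequence $(\theta_n)_\nnn$, and a sparse sequence
$(n_k)_{k\geq1}$ such that the following hold:
\begin{enumerate}
\item\label{t:main1}
For all $x$ and $y$ in $X$, the sequence
$\big(U^{-n}R(-\theta_n)(T^nx-T^ny)\big)_\nnn$ converges.
\item\label{t:main2}
$(\theta_n)_\nnn$ is monotone on each block $\{n_k,\dots,n_{k+1}\}$, and
$\limsup_k|\theta_{n_{k+1}}-\theta_{n_k}|\leq\pi$.
\item\label{t:main3}
$\displaystyle\sum_{n<N}|\theta_{n+1}-\theta_n|
\leq(\pi+o(1))\frac{\log N}{\log\log N}$.
\item\label{t:main4}
If $T$ is averaged, then $U=\Id$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $U$, $(\theta_n)_\nnn$, $\Psi$ and $\Phi$ from Lemma~\ref{l:rigid}, so
that \ref{t:main4} holds. If $\dim Z\leq1$ or $\Phi=0$, replace every
$\theta_n$ by $0$ and take any sparse sequence. Otherwise pick a point at which
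$\Phi$ does not vanish, and form the corresponding $(h_n)_\nnn$.
Lemma~\ref{l:shift}\ref{l:shift1} and Lemma~\ref{l:sparse}\ref{l:sparse2} yield
a sparse sequence with $n_{k+1}h_{n_k}\to0$. By
Lemma~\ref{l:shift}\ref{l:shift3}, Proposition~\ref{p:half} applies, and we
replace $\theta_n$ by $\hat\theta_n$.

In either case \ref{t:main2} holds and \eqref{e:rigid} remains valid. Hence the
sequence in \ref{t:main1} converges to $\Psi(x)-\Psi(y)+\Phi(x)-\Phi(y)$.
Finally, by \ref{t:main2},
\[
\sum_{n<N}|\theta_{n+1}-\theta_n|
\leq O(1)+\sum_{k\leq K(N)}|\theta_{n_{k+1}}-\theta_{n_k}|
\leq(\pi+o(1))K(N),
\]
and \ref{t:main3} follows from Lemma~\ref{l:sparse}\ref{l:sparse1}.
\end{proof}

\begin{remark}
\label{r:main}
We comment on the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item
If $\codim C\leq1$, then $R(\theta_n)=\Id$ and $U|_Z=\pm\Id$. For averaged $T$
we recover \cite[Theorem~3.11]{BDM}. For arbitrary nonexpansive $T$ we find
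vectors $a$ and $b$ with $T^nx-T^ny=a+(-1)^nb+o(1)$.
\item\label{r:main2}
If $X=\RR^3$, $v\neq0$ and $C\neq\varnothing$, then $C$ contains a ray, and the
assumption on the co-dimension holds automatically.
\item
The assumption $\dim X<+\infty$ entered only through Fact~\ref{f:fejer}. In an
arbitrary real Hilbert space, the projection of a Fej\'er monotone sequence onto
the closed affine hull of $C$ converges strongly whenever $C$ has nonempty
interior relative to that hull \cite[Corollary~4.7]{AB2}. For such $C$,
Theorem~\ref{t:main} therefore holds with strong convergence in \ref{t:main1}.
\end{enumerate}
\end{remark}

For averaged mappings we obtain the bound announced in the introduction, as
well as a test for convergence.

\begin{corollary}
\label{c:V}
Suppose that $T$ is averaged, that $C\neq\varnothing$, and that
$\codim C\leq2$. Let $x$ and $y$ be in $X$, and set $a_n:=T^nx-T^ny$. Then the
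following hold:
\begin{enumerate}
\item\label{c:V1}
For every $\ve>0$,
$\displaystyle\limsup_{N\to\infty}\frac{\log\log N}{\log N}\,V_\ve(N)
\leq\pi\norm{x-y}$.
\item\label{c:V2}
If $(a_{2^k})_{k\in\NN}$ converges, then so does $(a_n)_\nnn$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:V1}: By Theorem~\ref{t:main}, $a_n-R(\theta_n)a\to0$ for some $a$ with
$\norm a\leq\norm{x-y}$. Set $\hat a_n:=R(\theta_n)a$ if this point is within
$\ve/2$ of $a_n$, and $\hat a_n:=a_n$ for the finitely many other $n$. Then
\begin{equation}
\label{e:Vtheta}
V_\ve(N)\leq\sum_{n<N}\norm{\hat a_{n+1}-\hat a_n}
\leq O(1)+\norm{x-y}\sum_{n<N}|\theta_{n+1}-\theta_n|,
\end{equation}
and Theorem~\ref{t:main}\ref{t:main3} applies.

\ref{c:V2}: Use \eqref{e:rigid} with $U=\Id$. We may assume that $\dim Z=2$,
that $\Phi(x)\neq\Phi(y)$ and, by symmetry, that $\Phi(x)\neq0$. Set
$n_k:=2^k$. Since $nh_n\to0$, we have $n_{k+1}h_{n_k}\to0$, so
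Lemma~\ref{l:shift}\ref{l:shift3} and Proposition~\ref{p:half} provide angles
$\hat\theta_n$ for these blocks. By assumption, $\exp(\ii\hat\theta_{n_k})$
converges. Because
$\limsup_k|\hat\theta_{n_{k+1}}-\hat\theta_{n_k}|<2\pi$, this forces
$\hat\theta_{n_{k+1}}-\hat\theta_{n_k}\to0$. Monotonicity on the blocks now
shows that $\exp(\ii\hat\theta_n)$ converges, and hence so does $a_n$.
\end{proof}

\section{Sharpness}

Our examples follow a familiar pattern (see, e.g., \cite{GL}): prescribe a few
orbits and then extend the mapping to the whole space.

\begin{fact}[Minty]
\label{f:minty}
{\rm (See \cite{Minty} or \cite[Chapters~20--23]{BC}.)}
Let $\Gamma\subseteq X\times X$ be \emph{monotone}, i.e.,
$\scal{u-w}{u^*-w^*}\geq0$ for all $(u,u^*)$ and $(w,w^*)$ in $\Gamma$. Then
there is a firmly nonexpansive $T\colon X\to X$ such that $T(u+u^*)=u$ for
every $(u,u^*)\in\Gamma$.
\end{fact}

The next lemma joins finite pieces of orbits. A slight deceleration in one
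additional coordinate compensates for the lack of monotonicity between
different pieces.

\begin{lemma}
\label{l:lift}
Let $(z_n)_\nnn$ be a sequence in a Euclidean space $E$, and set
$b_n:=z_{n-1}-z_n$. Let $0=n_0<n_1<\cdots$ be integers, and let
$\sigma_1\leq1/2$ and $0<\sigma_{k+1}\leq\sigma_k/2$. Suppose that, for every
$k\geq1$ and all $m,n$ in $I_k:=\{n_{k-1}+1,\dots,n_k\}$,
\begin{subequations}
\label{e:lift}
\begin{align}
\norm{b_m}&\leq\sigma_k,\label{e:lift1}\\
\scal{z_m-z_n}{b_m-b_n}&\geq0,\label{e:lift2}\\
\scal{z_m-z_{n_k}}{b_m}&\geq0,\label{e:lift3}\\
\scal{z_m}{b_m}&\geq8n_k\sigma_k\sigma_{k+1}.\label{e:lift4}
\end{align}
\end{subequations}
Then there is a firmly nonexpansive $T$ on $E\times\RR$ such that $v=(0,-1)$,
$\{0\}\times\RR_+\subseteq C$, and the first component of
$T^n(z_0,0)-T^n(0,0)$ is $z_n$ for every $\nnn$.
\end{lemma}
\begin{proof}
For $n\in I_k$, set $d_n:=4\sigma_k\sigma_{k+1}\leq1$ and
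$t_n:=t_{n-1}+1+d_n$, where $t_0:=0$. We claim that
\[
\Gamma:=\big\{\big((z_n,t_n),(b_n,-1-d_n)\big)\mid n\geq1\big\}
\cup\big\{\big((0,t),(0,-1)\big)\mid t\geq0\big\}
\]
is monotone. Two elements of the second set give the inner product $0$. One
element from each set gives $\scal{z_n}{b_n}-(t_n-t)d_n$, which is nonnegative
by \eqref{e:lift4} because $t_n\leq2n$. Two elements of the first set, with
indices $m<n$, give
\begin{equation}
\label{e:pair}
\scal{z_m-z_n}{b_m-b_n}+(t_n-t_m)(d_m-d_n).
\end{equation}
If $m$ and $n$ lie in the same $I_k$, use \eqref{e:lift2}. If $m\in I_k$ and
$n>n_k$, then \eqref{e:lift1} and \eqref{e:lift3} yield
\begin{align*}
\scal{z_m-z_n}{b_m}&\geq\scal{z_{n_k}-z_n}{b_m}\geq-(n-m)\sigma_k\sigma_{k+1},\\
\scal{z_m-z_n}{b_n}&\leq(n-m)\sigma_k\sigma_{k+1}.
\end{align*}
Since $d_n\leq d_m/4$, the second term of \eqref{e:pair} is at least
$3(n-m)\sigma_k\sigma_{k+1}$. The claim follows.

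The mapping from Fact~\ref{f:minty} satisfies $T^n(z_0,0)=(z_n,t_n)$ and
$T(0,t)=(0,t+1)$ for $t\geq0$. Hence $v=(0,-1)$ by Fact~\ref{f:pazy}, and
$\{0\}\times\RR_+\subseteq C$.
\end{proof}

Our first example is a converse to Theorem~\ref{t:main}\ref{t:main2}:
\emph{every} sparse sequence occurs as a sequence of half-turn times.

\begin{example}[co-dimension two]
\label{ex:two}
Let $(n_k)_{k\geq1}$ be sparse and let $\gamma\in\left]0,1/3\right]$. Then
there exist a firmly nonexpansive $T$ on $\CC\times\RR$ with $v\neq0$,
$C\neq\varnothing$ and $\codim C=2$, and points $x,y$ with $\norm{x-y}=1$, such
that the first component of $T^nx-T^ny$ is $r_ne^{\ii\theta_n}$, where
\begin{equation}
\label{e:two}
r_n\downarrow r\geq e^{-\gamma},\qquad
0<\theta_{n+1}-\theta_n\to0,\qquad
\theta_{n_{k+1}}-\theta_{n_k}\to\pi.
\end{equation}
\end{example}
\begin{proof}
Set $n_0:=0$ and $L_k:=n_k-n_{k-1}$. After deleting finitely many terms of
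$(n_k)_{k\geq1}$, which does not affect the conclusion, we may assume that
\begin{equation}
\label{e:gamma}
\sum_{k\geq1}\Big(\frac{512L_k}{L_{k+1}}+\frac{5}{L_k}\Big)\leq\gamma.
\end{equation}
In particular, $L_1\geq8$, $L_{k+1}\geq2L_k$ and $n_k\leq2L_k$. Set
$\alpha_k:=512/L_{k+1}$, $\omega_k:=\pi/L_k$, $\sigma_k:=4/L_k$, $z_0:=1$, and
\[
(\forall n\in I_k)\quad z_n:=\frac{z_{n-1}}{1+\alpha_k-\ii\omega_k},
\quad\text{so that}\quad b_n=(\alpha_k-\ii\omega_k)z_n.
\]
Since $0\leq\log|1+\alpha_k-\ii\omega_k|\leq\alpha_k+\omega_k^2/2$,
\eqref{e:gamma} shows that $r_n:=|z_n|$ decreases to some $r\geq e^{-\gamma}$;
thus $r_n^2\geq1/2$. Each step in $I_k$ increases the argument by
$\arctan(\omega_k/(1+\alpha_k))$. The total increase over $I_k$ is at most
$\pi$ and tends to $\pi$. This proves \eqref{e:two}.

Let $m\in I_k$. We have \eqref{e:lift1} because
$\alpha_k+\omega_k\leq(1/3+\pi)/L_k$, and \eqref{e:lift2} because
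$\alpha_k\geq0$. Next,
\[
\scal{z_m-z_{n_k}}{b_m}=\alpha_k\scal{z_m-z_{n_k}}{z_m}
+\omega_kr_mr_{n_k}\sin(\theta_{n_k}-\theta_m)\geq0,
\]
which is \eqref{e:lift3}. Finally,
$\scal{z_m}{b_m}=\alpha_kr_m^2\geq256/L_{k+1}\geq8n_k\sigma_k\sigma_{k+1}$.
Apply Lemma~\ref{l:lift}, and take $x:=(1,0)$ and $y:=(0,0)$. As $C$ contains a
ray, $\codim C\leq2$. Equality holds by \cite[Theorem~3.11]{BDM}, because
$(z_n)_\nnn$ diverges.
\end{proof}

\begin{remark}[the rate and the constant are optimal]
\label{r:pi}
In Example~\ref{ex:two}, take $n_{k+1}=\lceil k\log^2k\rceil n_k$ for large
$k$. This sequence is sparse and $\log n_k\sim k\log k$, so
\[
\theta_N\sim\pi K(N)\sim\pi\frac{\log N}{\log\log N}.
\]
Fix $s\in\left]0,1\right[$, and use in \eqref{e:V} the indices at which
$\theta_n$ first exceeds the successive multiples of $s$. This gives
\begin{equation}
\liminf_{N\to\infty}\frac{\log\log N}{\log N}\,V_\ve(N)
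\geq\frac{\pi}{s}\big(r\chi(s)-\ve\big).
\end{equation}
The right-hand side is as close to $\pi$ as we wish if first $\gamma$ and $s$,
and then $\ve$, are small. Hence $\pi$ cannot be lowered in
Corollary~\ref{c:V}\ref{c:V1} or, by \eqref{e:Vtheta}, in
Theorem~\ref{t:main}. In particular, the rotations cannot be omitted, so the
convergence asked for in problem \textbf{P3} of \cite{BDM} can fail.
\end{remark}

With one more dimension, an orbit can stop after many turns by spiralling into
a pole of a sphere. It can then start to turn about a new axis.

\begin{example}[co-dimension three]
\label{ex:three}
Let $\varphi\colon\NN\to\RR_{++}$ satisfy $\varphi(N)=o(\sqrt N)$. Then there
exist a firmly nonexpansive $T$ on $\RR^4$ with $C\neq\varnothing$ and
$\codim C=3$, and points $x,y$, such that
\begin{equation}
\label{e:three}
\limsup_{N\to\infty}V_{1/64}(N)/\varphi(N)=+\infty.
\end{equation}
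Products with a zero mapping give the same conclusion in every higher
co-dimension.
\end{example}
\begin{proof}
We may assume that $\varphi(N)\geq N^{1/4}$. Set $E:=\CC\times\RR$ and
$J(\zeta,s):=(\ii\zeta,0)$.

\emph{Step 1: one spiral, traversed backwards.}
Fix $\gamma\in\left]0,1/2\right]$ and let $L$ be a large even integer. Set
$\alpha:=\gamma^2/L$, $\beta:=1/(4L)$, $\omega:=\gamma/\sqrt L$ and
$\sigma:=2(\alpha+\beta+\omega)$. Define points $y_j=(\rho_jw_j,s_j)$ of $E$,
with $\rho_j\geq0$ and $|w_j|=1$, by $(\rho_0,w_0,s_0):=(0,1,1)$ and, for
$0\leq j<L$,
\[
g_j:=(s_jw_j,-\rho_j),\qquad
f_j:=\alpha y_j+\beta g_j+\omega Jy_j,\qquad y_{j+1}:=y_j+f_j.
\]
The vectors $y_j$, $g_j$, $Jy_j$ are pairwise orthogonal, and
$\norm{Jy_j}\leq\norm{g_j}=\norm{y_j}$. For large $L$, therefore,
$\norm{y_j}^2\leq\norm{y_{j+1}}^2\leq(1+4\gamma^2/L)\norm{y_j}^2$, and so
\begin{equation}
\label{e:s1}
1\leq\norm{y_j}\leq e^{2\gamma^2}\leq2,\qquad
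\norm{f_j}\leq\sigma,\qquad\scal{y_j}{f_j}\geq\alpha.
\end{equation}
In coordinates, the recursion reads
\[
s_{j+1}=(1+\alpha)s_j-\beta\rho_j,\qquad
\rho_{j+1}w_{j+1}=\big((1+\alpha)\rho_j+\beta s_j+\ii\omega\rho_j\big)w_j.
\]
By induction, $s_j\geq1-2\beta j\geq1/2$ and $\rho_j\geq\beta j/2$ for
$j\leq L$. Since $J$ is skew, we obtain
\begin{subequations}
\label{e:s2}
\begin{align}
\scal{y_j-y_l}{f_j-f_l}&=\alpha\norm{y_j-y_l}^2
+\beta(\rho_js_l+\rho_ls_j)\big(1-\scal{w_j}{w_l}\big)\geq0,\\
\scal{y_j-y_0}{f_j}&=\alpha\scal{y_j-y_0}{y_j}+\beta\rho_j\geq0.
\end{align}
\end{subequations}
For $j\geq L/2$ we have $\rho_j\geq1/16$. At such a step the argument of $w_j$
increases by $\arctan\big(\omega/(1+\alpha+\beta s_j/\rho_j)\big)$, which lies
in $[\omega/2,\omega]$ when $L$ is large. The total increase on $[L/2,L]$ is
thus at least $\gamma\sqrt L/4$. Hence $[L/2,L]$ contains at least
$\gamma\sqrt L/(4\pi)-1$ consecutive intervals of indices on each of which the
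argument increases by an amount in $[\pi/2,\pi]$. The points $y_j$ at the two
ends of such an interval are at least $1/16$ apart.

\emph{Step 2: joining the spirals.}
Let $z_0\in E$ be a unit vector, and set $n_0:=0$ and $\sigma_0:=1$. Given
$z_0,\dots,z_{n_{k-1}}$, perform Step~1 with $\gamma_k:=2^{-k}$ and $L=L_k$.
Write $\alpha_k$ and $\sigma_k$ for the resulting constants, and set
$n_k:=n_{k-1}+L_k$. We choose $L_k$ so large that
\begin{equation}
\label{e:s3}
\sigma_k\leq\frac{\sigma_{k-1}}2,\qquad
\gamma_k\sqrt{L_k}\geq k\big(1+\varphi(n_k)\big),\qquad
8n_{k-1}\sigma_{k-1}\sigma_k\leq\frac{\alpha_{k-1}}4,
\end{equation}
the last condition being omitted for $k=1$. Pick $\lambda_k>0$ and an
orthogonal mapping $Q_k$ of $E$ with $\lambda_kQ_ky_{L_k}=z_{n_{k-1}}$, and set
$z_{n_k-j}:=\lambda_kQ_ky_j$ for $0\leq j<L_k$. Then
$b_{n_k-j}=\lambda_kQ_kf_j$. Moreover,
$\lambda_k=\norm{z_{n_k}}=\norm{z_{n_{k-1}}}/\norm{y_{L_k}}$, so
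$1\geq\lambda_k\geq\exp(-2\sum_l\gamma_l^2)=e^{-2/3}\geq1/2$.

Now \eqref{e:s1}--\eqref{e:s3} imply \eqref{e:lift}. Let $T$ be given by
Lemma~\ref{l:lift}, and take $x:=(z_0,0)$ and $y:=0$. The end of Step~1 shows
that
\[
V_{1/64}(n_k)\geq\frac1{64}\Big(\frac{\gamma_k\sqrt{L_k}}{4\pi}-1\Big),
\]
and \eqref{e:three} follows from \eqref{e:s3}. Since $C$ contains a ray,
$\codim C\leq3$, and Corollary~\ref{c:V}\ref{c:V1} rules out a smaller value.
\end{proof}

\section{Mappings without generalized fixed points}

In this section, $C$ may be empty, so Fej\'er monotonicity is not available.
Convergence in the direction of $v$ nevertheless survives.

\begin{proposition}
\label{p:v}
For all $x$ and $y$ in $X$, the sequence $(\scal{T^nx-T^ny}{v})_\nnn$
converges.
\end{proposition}
\begin{proof}
Set $a_n:=T^nx-T^ny$ and $u_{n,k}:=(T^nx-T^{n+k}x)/k$ for $k\geq1$. The norms
of $a_n$, of $u_{n,k}$ and of $a_n-ku_{n,k}=T^{n+k}x-T^ny$ are decreasing in
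$n$. Hence $(\scal{a_n}{u_{n,k}})_\nnn$ converges for each $k$. As an average
of displacements, $u_{n,k}$ belongs to the convex set $\cran(\Id-T)$. The
projection theorem and Fact~\ref{f:pazy} give
\[
\norm{u_{n,k}-v}^2\leq\norm{u_{n,k}}^2-\norm v^2
\leq\norm{u_{0,k}}^2-\norm v^2\to0\quad\text{as $k\to\infty$.}
\]
Since $(a_n)_\nnn$ is bounded, $(\scal{a_n}{v})_\nnn$ is a uniform limit of
convergent sequences.
\end{proof}

Item \ref{t:low1} below answers problems \textbf{P1} and \textbf{P2} of
\cite{BDM} in the affirmative, and item \ref{t:low2} removes the assumption
$C\neq\varnothing$ from \cite[Corollary~3.12]{BDM}.

\begin{theorem}
\label{t:low}
The sequence $(T^nx-T^ny)_\nnn$ converges for all $x$ and $y$ in each of the
following cases:
\begin{enumerate}
\item\label{t:low1} $X=\RR$ and $\Fix T=\varnothing$.
\item\label{t:low2} $X=\RR^2$, $T$ is averaged, and $v\neq0$.
\end{enumerate}
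\end{theorem}
\begin{proof}
A real sequence converges if its absolute values converge and its increments
tend to $0$. We use this observation twice, writing $a_n:=T^nx-T^ny$.

\ref{t:low1}: If $v\neq0$, apply Proposition~\ref{p:v}. Let $v=0$. The
continuous function $\Id-T$ has constant sign, so the decreasing sequence
$(|T^nx-T^{n+1}x|)_\nnn$ has the arithmetic means $|x-T^nx|/n$. These tend to
$0$ by Fact~\ref{f:pazy}. Thus $T^nx-T^{n+1}x\to0$, and likewise for $y$. The
observation applies to $(a_n)_\nnn$.

\ref{t:low2}: Both $\norm{a_n}$ and $\scal{a_n}{v}$ converge, and
$a_{n+1}-a_n\to0$ by \eqref{e:sqrt}. The observation applies to the coordinate
of $a_n$ orthogonal to $v$.
\end{proof}

The orbits of an averaged mapping with a fixed point converge
\cite[Chapter~5]{BC}. For averaged mappings of the plane, this leaves only the
case when $v=0$ and $\Fix T=\varnothing$. There convergence can fail, so
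\cite[Theorem~3.10]{BDM}, which covers all averaged mappings of $\RR$, does not
extend to $\RR^2$.

\begin{example}[divergence in the plane]
\label{ex:plane}
There exist a firmly nonexpansive $T$ on $\CC$ and points $x_0,y_0$ such that
$(T^ny_0-T^nx_0)_\nnn$ diverges.
\end{example}
\begin{proof}
Split the positive integers into consecutive blocks of lengths
$8,8^2,8^3,\dots$. For $n$ in the $k$th block, set $\omega_n:=\tan(8^{-k})$,
and let $(\lambda_n,\mu_n)$ be $(1,2)$ if $k$ is odd and $(2,1)$ if $k$ is
even. With $s_n:=\mu_n-\lambda_n$, $x_0:=0$ and $y_0:=a_0:=1$, define
\[
a_n:=\frac{a_{n-1}}{1-\ii s_n\omega_n},\qquad
x_n:=x_{n-1}+\ii\lambda_n\omega_na_n,\qquad
y_n:=y_{n-1}+\ii\mu_n\omega_na_n.
\]
Then $y_n-x_n=a_n$. The modulus of $a_n$ decreases to
$\prod_k\cos(8^{-k})^{8^k}>0$, while its argument runs from $0$ to $1$ on odd
blocks and back on even blocks. So $(a_n)_\nnn$ diverges. By
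Fact~\ref{f:minty}, it suffices to show that the pairs $(x_n,x_{n-1}-x_n)$ and
$(y_n,y_{n-1}-y_n)$, where $n\geq1$, form a monotone set.

The point $w:=x_n-s_n\lambda_na_n=y_n-s_n\mu_na_n$ is constant on each block.
All pairs from that block lie on the graph of the monotone mapping
$u\mapsto-\ii s_n\omega_n(u-w)$.

Now let $m<n$ lie in different blocks, so that $\omega_m\geq8\omega_n$. Let
$p\in\{x_m,y_m\}$ and $q\in\{x_n,y_n\}$, and set
$S:=\sum_{m<j\leq n}\omega_j|a_j|$. Because $y_m-x_m\perp\ii a_m$ and
$y_n-x_n\perp\ii a_n$, each of the next two inner products can be computed with
$p$ and $q$ on the same orbit. Summing the steps of that orbit and using
$\cos1>1/2$, we get
\[
\scal{q-p}{\ii a_m}\geq\tfrac12|a_m|S,\qquad
0\leq\scal{q-p}{\ii a_n}\leq2|a_n|S.
\]
For suitable $\nu,\nu'\in\{1,2\}$, the inner product to be checked is
\[
\nu\omega_m\scal{q-p}{\ii a_m}-\nu'\omega_n\scal{q-p}{\ii a_n}
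\geq\big(\tfrac12\omega_m|a_m|-4\omega_n|a_n|\big)S\geq0.\qedhere
\]
\end{proof}

In contrast to Theorem~\ref{t:low}\ref{t:low2}, the assumption
$C\neq\varnothing$ is essential in Remark~\ref{r:main}\ref{r:main2}.

\begin{example}
Suppose that $X=\CC\times\RR$. Set $z_0:=1$, $t_0:=0$ and, for $n\geq1$,
\[
\omega_n:=\frac1{\sqrt n\,\log(n+1)},\qquad
z_n:=\frac{z_{n-1}}{1-\ii\omega_n},\qquad t_n:=t_{n-1}+1+\omega_n.
\]
The pairs $\big((z,t_n),(-\ii\omega_nz,-1-\omega_n)\big)$ with $z=\pm z_n$ form
a monotone set. Indeed, for $m\leq n$, $z=\pm z_m$ and $z'=\pm z_n$, the
relevant inner product is
$(\omega_m-\omega_n)(t_n-t_m+\scal{z'}{\ii z})\geq0$. We obtain a firmly
nonexpansive $T$ with $T^n(\pm1,0)=(\pm z_n,t_n)$, and thus $v=(0,-1)$. Since
$\sum_n\omega_n^2<+\infty$, the moduli $|z_n|$ have a positive limit, while the
argument of $z_N$ is asymptotic to $2\sqrt N/\log N$. For these two orbits and
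small $\ve$, $V_\ve(N)$ therefore has the order $\sqrt N/\log N$. By
Corollary~\ref{c:V}\ref{c:V1}, $C=\varnothing$.
\end{example}

\section{Open problems}

Our results leave the following questions unanswered.
\begin{itemize}
\item[\textbf{Q1:}]
In Example~\ref{ex:plane}, $V_\ve(N)$ has the order $\log N$ for small $\ve$.
How fast can it grow for an averaged mapping of the plane?
\item[\textbf{Q2:}]
The lower bound in Example~\ref{ex:three} is obtained along a subsequence. How
large can $V_\ve(N)$ be for \emph{all} large $N$ when $T$ is averaged,
$C\neq\varnothing$ and $\codim C=3$?
\item[\textbf{Q3:}]
Can the rate in Theorem~\ref{t:main}\ref{t:main3} be improved for proximal
mappings?
\end{itemize}

\end{document}
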